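\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}

\title{The Price of a Fixed Reference Set in False Discovery Rate Control with Conformal p-values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the false discovery rate (FDR) can rise when many conformal p-values are computed from one fixed reference set. For unweighted p-values, the Benjamini--Hochberg procedure (BH) is known to remain valid. Two basic cases have stayed open. The first is online testing with rules such as LORD++, whose guarantee assumes independence. The second is BH with the weighted p-values used under covariate shift, which need not be positively dependent.

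We show that FDR control fails in both cases, and we find the size of the failure. At level $\alpha$, the worst-case FDR of LORD++ lies between $\frac{\pi^2}{6}\frac{\alpha}{1+2\alpha}$ and $\frac{\pi^2}{6}\alpha$. Dividing the level by $\pi^2/6$ therefore restores validity at every horizon, and no smaller constant does. For BH with $m$ weighted p-values and $n$ reference points, the worst-case inflation factor is $(1+o(1))\min\{\ln n,\ln\ln m\}$. Both upper bounds come from conditioning on the reference set and accounting for its relative estimation error.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A system that flags unusual transactions, faulty parts or promising molecules is usually calibrated once, on a set of verified examples, and then applied to many new cases. Its user wants few of the flagged cases to be false alarms. Conformal p-values make each single comparison valid without a model for the data. All the comparisons share the same verified examples, however, so an unlucky reference set biases them together.

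To state the problem, let $D_0=(Z_1,\dots,Z_n)$ be i.i.d.\ from an unknown law $P$. Let $s$ be a fixed real-valued score, with large values indicating atypical points. Null test points follow a law $Q$ whose density with respect to $P$ is proportional to a known weight $w>0$. The case $w\equiv1$ is called \emph{unweighted}. Put
\[
W=\sum_{i=1}^n w(Z_i),\qquad A(u)=\sum_{i=1}^n w(Z_i)\ind\{s(Z_i)\ge u\}.
\]
The conformal p-value of a point $z$ is
\begin{equation}
\label{eq:p}
p(z,\xi)=\frac{\xi\,w(z)+A(s(z))}{w(z)+W},
\end{equation}
where $\xi=1$ for the \emph{plain} p-value, and $\xi$ is an independent uniform variable on $[0,1]$ for the \emph{randomized} one \citep{tibshirani2019,bates2023,jin2023}. A procedure receives $m$ such p-values and makes $R$ rejections, of which $V$ are false. Its false discovery proportion is $\FDP=V/(R\vee1)$, and $\FDR=\E[\FDP]$.

\citet{bates2023} proved that unweighted conformal p-values satisfy the positive dependence condition PRDS, so that BH at level $\alpha$ has $\FDR\le\alpha$. Their argument leaves two questions unanswered.

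\textbf{Online testing.} When test points arrive in a stream, a standard rule is LORD++ \citep{javanmard2018,ramdas2017}. Its FDR guarantee is known under independence and under certain local forms of dependence \citep{fisher2024}. A fixed reference set couples all the p-values, however far apart they are in time. Does LORD++ still control the FDR? More generally, does it do so under PRDS?

\textbf{Covariate shift.} \citet{jin2023} showed that weighted conformal p-values can violate PRDS. They proved that BH is valid asymptotically, found that it behaves well empirically, and designed a different procedure to obtain a finite-sample guarantee. Does BH itself control the FDR in finite samples?

To our knowledge, neither question has been answered before.

\subsection*{Preview of Our Approach and Key Contributions}

Our starting point is the conditional conformal test martingale of \citet{shaer2026}, which tests a single hypothesis of no distribution shift. They keep $D_0$ fixed and condition on it. The p-values then become independent, at the cost of a biased null distribution, and they correct each bet by an explicit bound on that bias.

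We carry this idea to multiple testing with two changes. First, FDR procedures use thresholds as small as $1/n$, where an additive error bound of order $n^{-1/2}$ is too coarse. We therefore measure the error as a ratio. Second, the conditional FDR is bounded by a linear function of this ratio, so we can average over $D_0$ and need no confidence level. Both questions reduce to the expectation of one random variable. Matching examples show that the reduction loses nothing to first order.

Our contributions are the following.
\begin{enumerate}
\item With unweighted p-values, every monotone online rule, including LORD++, has $\FDR\le\frac{\pi^2}{6}\alpha$, for every $n$ and every horizon.
\item LORD++ attains this constant as $\alpha\to0$, and can exceed its nominal level for every $\alpha\le0.32$. In particular, it does not control the FDR under PRDS.
\item With arbitrary weights, BH has $\FDR\le(1+o(1))\,\alpha\min\{\ln n,\ln\ln m\}$. The general bound for dependent p-values gives only a factor of order $\ln m$.
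\item This factor is sharp, including its leading constant. At any fixed level, the FDR of BH with weighted p-values can be arbitrarily close to one.
\end{enumerate}

\section{Background and Related Work}
\label{sec:bg}

\subsection{FDR Procedures}

BH \citep{bh1995} finds the largest $k$ such that at least $k$ p-values are at most $\alpha k/m$, and rejects those p-values. Its FDR is at most $\alpha$ under PRDS, and at most $\alpha\sum_{k\le m}1/k$ under arbitrary dependence \citep{by2001}.

An online rule rejects the $t$th hypothesis when $p_t\le\alpha_t$, where $\alpha_t\in[0,1]$ is a function of the earlier rejection indicators. We call it a \emph{monotone rule at level $\alpha$} if each $\alpha_t$ is nondecreasing in those indicators and, for every horizon $m$ and every sequence of decisions,
\begin{equation}
\label{eq:budget}
\sum_{t\le m}\alpha_t\le\alpha\,(R\vee1).
\end{equation}
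Such rules control the FDR for independent p-values \citep{ramdas2017}. The main example is LORD++. It takes an initial wealth $a_0\in(0,\alpha]$ and a nonincreasing spending sequence $\gamma_t\ge0$ with sum one. If $\tau_1<\tau_2<\cdots$ are the rejection times before $t$, it uses
\begin{equation}
\label{eq:lord}
\alpha_t=a_0\gamma_t+(\alpha-a_0)\gamma_{t-\tau_1}+\alpha\sum_{j\ge2}\gamma_{t-\tau_j},
\end{equation}
where terms for rejections that have not occurred are omitted.

\subsection{Conformal Outlier Detection and Selection}
\label{sec:models}

We cover two standard models. In both, the test points $Z'_1,\dots,Z'_m$ are independent of each other and of $D_0$. We write $H_j=1$ if the $j$th null hypothesis is true, and $H_j=0$ otherwise.

In \emph{outlier detection}, the $H_j$ are fixed. The point $Z'_j$ has law $Q$ if $H_j=1$ and an arbitrary law otherwise, and $p_j=p(Z'_j,\xi_j)$.

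In \emph{selection} \citep{jin2023}, a point is a pair $z=(x,y)$, the weight depends only on $x$, and $s(x,y)$ is nonincreasing in $y$. All test points have law $Q$, but their responses are hidden. Here $H_j=\ind\{Y'_j\le0\}$ and $p_j=p((X'_j,0),\xi_j)$. By monotonicity of the score, $p_j\ge p(Z'_j,\xi_j)$ whenever $H_j=1$.

\subsection{Additional Related Work}

Conditioning on the reference set goes back to \citet{vovk2012} and \citet{bates2023}. The latter enlarge unweighted p-values so that they are conditionally valid with probability $1-\delta$. Any procedure that is valid under independence then has $\FDR\le\alpha+\delta$. Such an adjustment must raise the smallest p-value from $1/(n+1)$ to at least $1-\delta^{1/n}\approx\ln(1/\delta)/n$. It gives a conditional guarantee, which is stronger in kind than ours. For the FDR itself, we show that an absolute constant suffices. \citet{gazin2024} and \citet{song2026} derive envelopes for the false discovery proportion of a batch of conformal p-values, and \citet{gao2026} study adaptive versions of BH.

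In online testing, \citet{zrnic2021} proved that the more conservative LOND rule is valid under PRDS; see \citet{robertson2023} for a survey. \citet{lu2025} obtain independent conformal p-values by updating the reference set, which requires feedback on the true labels.

Under covariate shift, the procedures of \citet{jin2023} and \citet{lee2024} control the FDR in finite samples by changing the rejection rule. Our results concern BH without modification.

\section{Proposed Analysis}
\label{sec:main}

We first reduce both questions to the estimation error of the reference set, and then evaluate that error in each setting. Appendix~\ref{app:proofs} contains the proofs.

\subsection{Forming the Bound}

Let $Z'\sim Q$ and a uniform $\xi$ be independent of each other and of $D_0$, and define
\[
G(t)=\PP\bigl(p(Z',\xi)\le t\mid D_0\bigr).
\]
In both models, the pairs $(p_j,H_j)$ are independent given $D_0$, and
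\begin{equation}
\label{eq:cond}
\PP(H_j=1,\ p_j\le t\mid D_0)\le G(t).
\end{equation}
This also holds for plain p-values, which are at least as large as randomized ones. An ideal reference set would give $G(t)\le t$. For a set $I$ of thresholds, we measure the departure from that ideal by
\[
\rho(I)=\sup_{t\in I}\frac{G(t)}{t}.
\]

\begin{lemma}
\label{lem:cond}
A monotone rule at level $\alpha$ satisfies $\E[\FDP\mid D_0]\le\alpha\,\rho((0,1])$ at every fixed horizon. BH at level $\alpha$ satisfies $\E[\FDP\mid D_0]\le\alpha\,\rho([\alpha/m,\alpha])$.
\end{lemma}

The proof is the usual leave-one-out argument, applied given $D_0$. Validity of a single p-value says that $G(t)/t$ has mean at most one for each fixed $t$. The supremum appears because a procedure chooses its thresholds from the p-values, and these carry information about $D_0$.

\subsection{Online Testing}

Without weights, the expectation of the supremum has a closed form.

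\begin{theorem}
\label{thm:online}
With unweighted p-values, plain or randomized, every monotone rule at level $\alpha$ satisfies, in both models and at every fixed horizon,
\[
\FDR\le\alpha\sum_{k=1}^{n+1}\frac1{k^2}<\frac{\pi^2}{6}\,\alpha .
\]
\end{theorem}

The next result shows that the constant cannot be improved, even for LORD++.

\begin{theorem}
\label{thm:online-lower}
Fix $\alpha\in(0,1)$, and apply LORD++ at level $\alpha$ to plain unweighted p-values. The supremum of its FDR over $n$, $m$, $a_0$, $\gamma$ and outlier detection problems with continuous null scores is at least
\[
\frac{\pi^2}{6}\cdot\frac{\alpha}{1+2\alpha}.
\]
\end{theorem}

The lower bound exceeds $\alpha$ for every $\alpha\le0.32$. At $\alpha=0.05$, the two theorems place the worst-case FDR between $0.074$ and $0.083$. Moreover, \citet{bates2023} proved that plain unweighted p-values are PRDS on the nulls whenever the test points are independent and the null scores are continuous. Hence PRDS does not suffice for LORD++ to control the FDR.

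\subsection{Covariate Shift}

With weights, the errors $G(t)/t$ at well-separated thresholds can be almost independent. After accounting for the random normalizer $W$, each has an exponential tail. Their maximum is therefore about the logarithm of the number of relevant scales. That number is limited by the size of the reference set, by the range of the BH thresholds, and by the range of the weights.

\begin{theorem}
\label{thm:bh}
Let $\kappa=\sup w/\inf w\in[1,\infty]$, and suppose that $L=\min\{n,\ \ln m,\ 3+\ln\kappa\}\ge3$. In both models, with plain or randomized p-values, BH at level $\alpha$ satisfies
\[
\FDR\le\alpha\,(\ln L+3\ln\ln L+C),
\]
where $C$ is an absolute constant. The same bound holds for monotone online rules if $\ln m$ is removed from the minimum.
\end{theorem}

The case $\kappa=\infty$ is allowed, so the theorem needs no overlap or moment condition beyond the integrability of $w$. For unrestricted weights it is sharp.

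\begin{theorem}
\label{thm:bh-lower}
Fix either model and either version of the p-values. Let $\FDR^*(n,m,\alpha)$ be the supremum of the FDR of BH over all distributions, weights and scores, and put $L=\min\{n,\ln m\}$. If $L\to\infty$ and $\alpha\in(0,1)$ satisfies $\ln(1/\alpha)=o(\ln L)$, then
\[
\FDR^*(n,m,\alpha)=(1+o(1))\min\{1,\ \alpha\ln n,\ \alpha\ln\ln m\}.
\]
In particular, $\FDR^*(n,m,\alpha)\to1$ for every fixed $\alpha$.
\end{theorem}

This is consistent with the asymptotic guarantee of \citet{jin2023}, in which the distributions are held fixed as the samples grow. Theorem~\ref{thm:bh-lower} shows that such a guarantee cannot be uniform.

\subsection{Practical Consideration: Restoring the Nominal Level}

By Theorem~\ref{thm:online}, running LORD++ at level $6\alpha/\pi^2\approx0.608\,\alpha$ gives $\FDR\le\alpha$. One reference set of any size can then serve a stream of any length, with no labels and no recalibration.

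Theorem~\ref{thm:bh} gives a similar correction for weighted BH. We have not optimized $C$, so its advantage over the factor $\sum_{k\le m}1/k$ is asymptotic. When exact control is needed at moderate sample sizes, the procedures of \citet{jin2023} and \citet{lee2024} remain the natural choice.

\section{Worst-Case Examples}
\label{sec:examples}

This section describes the constructions behind the two lower bounds. Both are fixed before any data are drawn. Their formal analysis is in Appendices~\ref{app:online-lower} and~\ref{app:bh-lower}.

\textbf{A stream that finds the least accurate threshold.} Plain p-values are at least $1/(n+1)$, so LORD++ stops rejecting for good once its level falls below that value. The stream alternates between short \emph{gates} and long \emph{phases}. At a gate, the rule survives only if $G(t)/t$ exceeds a prescribed bar for at least one of several thresholds $t$. The bars rise one at a time. Each phase spends the rule's budget on nulls at the threshold whose bar rises next, and is much longer than all the earlier phases. The last phase that the rule reaches thus dominates the FDP, and it uses a threshold that nearly maximizes $G(t)/t$.

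\textbf{Rare groups with very different weights.} The population contains $J$ rare groups, each expected to contribute about $c$ null points to $D_0$. A given group contributes none with probability about $e^{-c}$, so some group is missed when $c$ is slightly below $\ln J$. The weights grow geometrically from group to group. As a result, reference points from earlier groups barely affect the p-values in the missed group, and BH rejects that whole group. Its fraction of nulls is about $\alpha c$. When $n\le\ln m$, the likelihood ratio $dQ/dP$ in this example is at most $1+o(1)$, so an upper bound on the weights does not prevent the failure.

\section{Discussion}

Conditioning on a fixed reference set and accounting for its estimation error gives sharp answers to two questions about FDR control. For online rules without weights, the price of reuse is the constant $\pi^2/6$. For BH under covariate shift, it is unbounded but at most doubly logarithmic in the number of tests.

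These are worst-case results, and we report no experiments. The LORD++ example uses plain p-values and a spending sequence that is flat over a finite window. We have not determined the worst case for the default sequences used in software, although Theorem~\ref{thm:online} applies to them. The BH example needs very many test points and weights spanning many orders of magnitude, so it does not conflict with the good behavior observed in practice.

Our analysis also treats the weights as known and does not cover procedures that estimate the proportion of nulls. Finding the corresponding sharp factors is a natural next step.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:cond}}

\begin{proof}
All expectations are conditional on $D_0$. Note that $G(0)=0$.

For a monotone rule, we follow \citet{javanmard2018} and \citet{ramdas2017}. Let $R^{(t)}$ be the number of rejections up to time $m$ when $p_t$ is replaced by $0$. Monotonicity and induction over time give $R^{(t)}\ge R\vee1$, with equality when $p_t\le\alpha_t$. The pair $(\alpha_t,R^{(t)})$ is a function of the other p-values, so it is conditionally independent of $(p_t,H_t)$. By \eqref{eq:cond},
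\[
\E\,\frac{H_t\ind\{p_t\le\alpha_t\}}{R\vee1}
=\E\,\frac{H_t\ind\{p_t\le\alpha_t\}}{R^{(t)}}
\le\E\,\frac{G(\alpha_t)}{R^{(t)}}
\le\rho((0,1])\;\E\,\frac{\alpha_t}{R\vee1}.
\]
Sum over $t$ and apply \eqref{eq:budget}.

For BH, define $R^{(j)}\in\{1,\dots,m\}$ in the same way. Hypothesis $j$ is rejected exactly when $p_j\le\alpha R^{(j)}/m$, and in that case $R=R^{(j)}$. Its contribution to the conditional FDR is therefore at most
\[
\E\,\frac{G(\alpha R^{(j)}/m)}{R^{(j)}}\le\frac{\alpha}{m}\,\rho([\alpha/m,\alpha]).
\]
Sum over $j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:online}}

Let $S_k$ be the partial sums of i.i.d.\ standard exponential variables. Put $M_0=0$ and $M_N=\max_{k\le N}S_k/k$. The following identities are consequences of the classical Borel distribution, and we claim no novelty for them.

\begin{lemma}
\label{lem:borel}
$\E M_N=\sum_{k\le N}k^{-2}$ and $\E M_N^2=2\sum_{k\le N}k^{-2}$.
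\end{lemma}

\begin{proof}
Let $\Pi$ be the Poisson process with arrival times $S_k$, and fix $x>0$. We have $S_j\le jx$ exactly when $\Pi(jx)-j\ge0$. Thus $\{M_{k-1}\le x<M_k\}$ is the event that the random walk $\Pi(jx)-j$ first visits $-1$ at step $k$.

The hitting time theorem \citep{hofstad2008} states that, for a walk from $0$ with i.i.d.\ integer steps at least $-1$, this probability is $1/k$ times the probability of being at $-1$ at step $k$. Hence
\[
\PP(M_{k-1}\le x<M_k)=e^{-kx}\frac{(kx)^{k-1}}{k!}.
\]
Integrating against $dx$ gives $\E(M_k-M_{k-1})=k^{-2}$. Integrating against $2x\,dx$ gives $\E(M_k^2-M_{k-1}^2)=2k^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Represent the scores of $Z_1,\dots,Z_n,Z'$ as one nonincreasing function of i.i.d.\ uniform variables $U_1,\dots,U_n,U'$. Then
\[
p(Z',\xi)\ge\frac{\xi+\#\{i:U_i<U'\}}{n+1}.
\]
Let $U_{(k)}$ be the order statistics of $U_1,\dots,U_n$, with $U_{(0)}=0$ and $U_{(n+1)}=1$. Given these, the distribution function of the right-hand side interpolates linearly between the points $(k/(n+1),U_{(k)})$. Its ratio to $t$ is maximized at one of these points, so
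\begin{equation}
\label{eq:rhok}
\rho((0,1])\le\max_{1\le k\le n+1}\rho_k,\qquad \rho_k:=\frac{(n+1)U_{(k)}}{k}.
\end{equation}
We may write $U_{(k)}=S_k/S_{n+1}$, and these ratios are jointly independent of $S_{n+1}$. Since $M_{n+1}=\frac{S_{n+1}}{n+1}\max_k\rho_k$, we obtain $\E\max_k\rho_k=\E M_{n+1}$. Lemmas~\ref{lem:cond} and~\ref{lem:borel} complete the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:online-lower}}
\label{app:online-lower}

\begin{proof}
Fix an integer $K\ge2$, a step $\varepsilon>0$, and a positive multiple $\bar c$ of $\varepsilon$. Take $n>K\bar c$ such that $B=\lfloor\alpha(n+1)\rfloor$ is a positive multiple of $K!$. There are arbitrarily large such $n$.

\textbf{The rule.} In \eqref{eq:lord}, take $a_0=\alpha$ and $\gamma_t=1/(\alpha(n+1))$ for $t\le B$. Put the remaining mass, which is less than $\gamma_1$, on $\gamma_{B+1}$. Let $C_t$ be the number of rejections at times $t-B,\dots,t-1$. For $t\ge B+2$, and provided the first rejection occurs at time $1$, we have $\lfloor(n+1)\alpha_t\rfloor=C_t$. Plain p-values are multiples of $1/(n+1)$, so
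\begin{equation}
\label{eq:window}
\text{point $t$ is rejected}\iff(n+1)p_t\le C_t .
\end{equation}
We call the rule \emph{alive} when $C_t\ge1$. Once $C_t=0$, it never rejects again.

\textbf{The points.} Null scores are uniform on $(0,1)$. Put $U_i=1-s(Z_i)$, and define $\rho_k$ as in \eqref{eq:rhok}. We use three kinds of non-null points, all with deterministic scores.
\begin{itemize}
\item A \emph{sure} point has score $2$ and p-value $1/(n+1)$. It is rejected whenever the rule is alive.
\item A \emph{blank} has score $-1$ and p-value $1$. It is never rejected.
\item A \emph{$(k,c)$-probe} has score $1-ck/(n+1)$. Its p-value is at most $k/(n+1)$ exactly when $U_{(k)}>ck/(n+1)$, that is, when $\rho_k>c$.
\end{itemize}
The stream begins with $B+1$ sure points. The initial wealth rejects the first $B$ of them, and the wealth they earn rejects the last. From then on, \eqref{eq:window} applies.

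\textbf{Gates.} A gate with bars $(c_1,\dots,c_K)$ consists of $B$ sure points followed by $B$ further points. Among the latter, the point in position $B-k+1$ is a $(k,c_k)$-probe for each $k\le K$, and the others are blanks.

Suppose the rule enters the gate alive. It rejects all $B$ sure points. If no earlier probe of this gate has been rejected, it meets the $(k,c_k)$-probe with $C_t=k$. On leaving the gate, $C_t$ equals the number of rejected probes. The rule therefore leaves alive if and only if $\rho_k>c_k$ for some $k\le K$.

\textbf{Phases.} A phase of order $k\le K$ has a length divisible by $B$. Its first point and every $(B/k)$th point thereafter are sure, and all its other points are independent nulls. A rule that enters the phase alive remains alive until the next gate begins. After the first $B$ steps of the phase, $C_t\ge k$. Every later null in the phase with p-value at most $k/(n+1)$ is thus rejected. Given $D_0$, the nulls have this property independently, with probability $U_{(k)}=k\rho_k/(n+1)$.

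\textbf{The stream.} The first gate has all bars equal to $0$. Each later gate raises one bar by $\varepsilon$, cycling through $k=1,\dots,K$, until the last gate has all bars equal to $\bar c$. Between gates $i$ and $i+1$, insert a phase of length $Bh^i$, where $h$ is a large integer. Its order is the index $k$ whose bar is raised at gate $i+1$.

Fix $D_0$ such that $\rho^*:=\max_{k\le K}\rho_k\in(0,\bar c\,]$. The rule survives the first gate and cannot survive the last. Let $i$ be the last gate it survives, and suppose that gate $i+1$ raises bar $k$ from $c$ to $c+\varepsilon$. The two gates differ only in this bar, so $\rho_k>c$. All bars of gate $i+1$ are at most $c+\varepsilon$, so $\rho^*\le c+\varepsilon$. Hence $\rho_k\ge\rho^*-\varepsilon$. The indices $i$ and $k$ do not depend on $h$.

Now let $h\to\infty$. The part of the stream before phase $i$ has length $o(h^i)$, and exactly $B$ rejections follow that phase. The number of true rejections is therefore $(k+o(1))h^i$. By the law of large numbers, the number of false rejections is at least
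\[
\Bigl((B-k)\frac{k\rho_k}{n+1}-o_{\PP}(1)\Bigr)h^i .
\]
The FDP equals $\varphi$ of the ratio of false to true rejections, where $\varphi(x)=x/(1+x)$ is increasing. Fatou's lemma gives
\[
\liminf_{h\to\infty}\FDR\ge\E\Bigl[\varphi\Bigl(\frac{B-K}{n+1}(\rho^*-\varepsilon)_+\Bigr)\ind\{\rho^*\le\bar c\}\Bigr].
\]

\textbf{Limits.} As $n\to\infty$, $(B-K)/(n+1)\to\alpha$, and $\rho^*$ converges in distribution to $M_K$, which has no atoms. Next let $\varepsilon\to0$, $\bar c\to\infty$ and $K\to\infty$. The supremum of the FDR is then at least $\E\varphi(\alpha M)$, where $M=\sup_kS_k/k$.

Lemma~\ref{lem:borel} gives $\E M=\pi^2/6$ and $\E M^2=\pi^2/3$. By the Cauchy--Schwarz inequality,
\[
\E\,\frac{\alpha M}{1+\alpha M}\ge\frac{\alpha(\E M)^2}{\E[M(1+\alpha M)]}=\frac{\pi^2}{6}\cdot\frac{\alpha}{1+2\alpha}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bh}}

Rescaling $w$ does not change \eqref{eq:p}, so we assume $\int w\,dP=1$. For $r$ i.i.d.\ points $Z_i\sim P$ and a function $f$ with values in $[0,1]$, define
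\[
T_r(f)=r\int f(z)\,\ind\Bigl\{\sum_{i}f(Z_i)\ind\{s(Z_i)\ge s(z)\}\le1\Bigr\}\,P(dz).
\]
This is the expected $f$-mass of $r$ fresh points in the region where the observed points have accumulated $f$-mass at most one. We bound it first for one function, and then over the family $f_y=\min\{w/y,1\}$, $y>0$.

\begin{lemma}
\label{lem:one}
If $0\le f\le1/b$ with $b\ge1$, then $\PP(T_r(f)>x)\le(xe^{1-x})^b$ for all $x\ge1$.
\end{lemma}

\begin{proof}
If $r\int f\,dP\le x$, there is nothing to prove. Otherwise, consider $v(u)=r\int f\ind\{s\ge u\}\,dP$, which is nonincreasing and left-continuous. The point $u_x=\sup\{u:v(u)\ge x\}$ is finite and satisfies
\[
v(u_x)\ge x,\qquad r\int f\ind\{s>u_x\}\,dP\le x .
\]
Put $g_i=f(Z_i)\ind\{s(Z_i)\ge u_x\}$. If $\sum_ig_i>1$, the indicator in $T_r(f)$ vanishes whenever $s(z)\le u_x$, and so $T_r(f)\le x$.

It remains to bound $\PP(\sum_ig_i\le1)$. With $\eta=1-1/x$, consider the wealth $\prod_i(1-\eta bg_i)$. Its expectation is at most $e^{-\eta bv(u_x)}\le e^{-b(x-1)}$. By convexity, $1-\eta a\ge x^{-a}$ for $a\in[0,1]$. The wealth is therefore at least $x^{-b}$ when $\sum_ig_i\le1$. Markov's inequality gives the claim.
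\end{proof}

\begin{lemma}
\label{lem:sup}
Let $x\ge5$ and $\theta=(x-1)e^{2-x}$. Then:
\begin{enumerate}
\item[(a)] $\PP\bigl(\sup_{a\le y\le a'}T_r(f_y)>x\bigr)\le\bigl(1+x\ln(a'/a)\bigr)\theta$ for all $0<a\le a'$;
\item[(b)] $\PP\bigl(\sup_{y>0}T_r(f_y)>x\bigr)\le r\theta$;
\item[(c)] $\PP\bigl(\sup_{y>0}T_r(f_y)>x\bigr)\le(1+x+x\ln\kappa)\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:one}, $\PP(T_r(f_y)>x-1)\le\theta$ for each $y$. If $y\le y'$, then $f_{y'}\le f_y\le(y'/y)f_{y'}$. Replacing $f_y$ by $f_{y'}$ can only enlarge the indicator in $T_r$. Hence
\begin{equation}
\label{eq:compare}
T_r(f_y)\le\frac{y'}{y}\,T_r(f_{y'}),\qquad
T_r(f_y)\le T_r(f_{y'})+r\int(f_y-f_{y'})\,dP .
\end{equation}
Put $q=x/(x-1)$, so that $\ln q\ge1/x$.

(a) At most $1+x\ln(a'/a)$ of the points $a'q^{-k}$, $k\ge0$, lie in $[a,a']$. Every $y\in[a,a']$ has such a point $y'$ in $[y,qy)$. By \eqref{eq:compare}, $T_r(f_y)>x$ implies $T_r(f_{y'})>x-1$. Take a union bound.

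(b) The function $\mu(y)=r\int f_y\,dP$ is continuous and nonincreasing, with limits $r$ at $0$ and $0$ at infinity. For $k=1,\dots,r-1$, choose $y_k$ with $\mu(y_k)=k$. If $T_r(f_y)>x$, then $\mu(y)>1$. For $k=\lceil\mu(y)\rceil-1$, we have $y_k>y$ and $\mu(y)-\mu(y_k)\le1$. By \eqref{eq:compare}, $T_r(f_{y_k})>x-1$. Take a union bound.

(c) We may assume $\kappa<\infty$. For $y\le\inf w$ we have $f_y\equiv1$. Part (a) thus covers all $y\le\sup w$, at a cost of $(1+x\ln\kappa)\theta$. For larger $y$, use the grid $y'=q^k\sup w$, $k\ge1$, on which $f_{y'}\le q^{-k}$. Since $\theta\le1/e$ and $q^k\ge1+k/x$, Lemma~\ref{lem:one} bounds the remaining cost by
\[
\sum_{k\ge1}\theta^{q^k}\le\theta\sum_{k\ge1}e^{-k/x}\le x\theta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bh}]
\textbf{From $G$ to $T_n$.} Fix $t\in(0,1]$ and put $y=tW$. The inequality $p(z,\xi)\le t$ reads
\[
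(\xi-t)w(z)+A(s(z))\le y .
\]
It requires either $\xi\le t$, or both $0<\xi-t\le y/w(z)$ and $A(s(z))\le y$. Since $dQ=w\,dP$,
\[
G(t)\le t+\int\min\{w,y\}\,\ind\{A(s)\le y\}\,dP\le t+\frac yn\,T_n(f_y).
\]
The last step uses $\min\{w,y\}=yf_y$ and $f_y\le w/y$. For $I=[\alpha/m,\alpha]$, we conclude that
\begin{equation}
\label{eq:rhoT}
\rho(I)\le1+\frac Wn\sup_{t\in I}T_n(f_{tW}).
\end{equation}

\textbf{Removing the normalizer.} Let $\PP^*$ be the law under which $Z_1\sim Q$ and $Z_2,\dots,Z_n\sim P$, all independent. For every symmetric $F\ge0$,
\begin{equation}
\label{eq:bias}
\E\Bigl[\frac WnF(D_0)\Bigr]=\E[w(Z_1)F(D_0)]=\E^*F(D_0).
\end{equation}
Let $T_{n-1}$ be computed from $Z_2,\dots,Z_n$. Dropping $Z_1$ enlarges the indicator, so $T_n\le\frac n{n-1}T_{n-1}$. With $\Lambda=\sup_{t\in I}T_{n-1}(f_{tW})$, equations \eqref{eq:rhoT} and \eqref{eq:bias} give
\begin{equation}
\label{eq:Erho}
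\E\rho(I)\le1+\frac n{n-1}\,\E^*\Lambda .
\end{equation}

\textbf{The tail of $\Lambda$.} We claim that
\begin{equation}
\label{eq:tail}
\PP^*(\Lambda>x)\le20Lx^3e^{-x}\qquad\text{for all }x\ge5 .
\end{equation}
If $L=n$ or $L=3+\ln\kappa$, this follows from Lemma~\ref{lem:sup}(b) or (c), respectively.

Suppose that $L=\ln m$. By \eqref{eq:bias},
\[
\PP^*(W<e^{-x}n)=\E\bigl[(W/n)\ind\{W/n<e^{-x}\}\bigr]\le e^{-x}.
\]
By Markov's inequality, $\PP^*(W-w(Z_1)>e^xn)\le e^{-x}$. Put $\omega=w(Z_1)+n$. Outside these two events, $W$ lies in $[e^{-x}\omega/2,\ e^x\omega]$, because also $W\ge w(Z_1)$. Hence, for all $t\in I$,
\[
tW\in\Bigl[\frac{\alpha e^{-x}\omega}{2m},\ \alpha e^x\omega\Bigr].
\]
This interval depends only on $Z_1$. Applying Lemma~\ref{lem:sup}(a) conditionally on $Z_1$ yields
\[
\PP^*(\Lambda>x)\le2e^{-x}+\bigl(1+x\ln(2m)+2x^2\bigr)xe^{2-x}\le20x^3e^{-x}\ln m .
\]
This proves \eqref{eq:tail}.

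\textbf{Conclusion.} For $x_0\ge5$, we have $\int_{x_0}^\infty x^3e^{-x}dx\le2x_0^3e^{-x_0}$. With $x_0=\ln L+3\ln\ln L+5$, it follows that
\[
\E^*\Lambda\le x_0+40Lx_0^3e^{-x_0}=x_0+40e^{-5}\Bigl(\frac{x_0}{\ln L}\Bigr)^3=\ln L+3\ln\ln L+O(1).
\]
Since $3\le L\le n$, the factor $n/(n-1)$ in \eqref{eq:Erho} adds only $O(1)$. Lemma~\ref{lem:cond} now gives the bound for BH.

Parts (b) and (c) of Lemma~\ref{lem:sup} cover all $y>0$. When $\ln m$ is removed from the minimum, the same argument therefore applies with $I=(0,1]$, which gives the bound for monotone rules.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bh-lower}}
\label{app:bh-lower}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:bh} and $\FDR\le1$. For the lower bound, set
\[
\ell=\ln L,\qquad \eta=\ell^{-1/2},\qquad b=L^2,\qquad J=\lfloor\alpha L/\ell^2\rfloor,
\]
\[
d=\frac1\alpha\Bigl(\frac{1+\eta}{1-\eta}\Bigr)^2,\qquad c=\min\{d,\ (1-\eta)\ln J\}.
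\]
The assumption on $\alpha$ gives $\ln J=(1-o(1))\ell$. For large $L$, we also have $d\le2/\alpha\le L$ and $Jd/n\le2/\ell^2$.

\textbf{The selection problem.} Under $P$, the covariate $X$ equals each $j\in\{1,\dots,J\}$ with probability $d/n$, and equals $0$ otherwise. The response is binary, with
\[
P(Y=0\mid X=j)=c/d\quad(j\ge1),\qquad P(Y=0\mid X=0)=1 .
\]
The unnormalized weights are $w(0)=1$ and $w(j)=nb^{j-J-1}$. The score is $s(j,0)=-j$ for $j\ge1$, and $-J-1$ at all other points.

\textbf{The outlier detection problem.} Draw the test points in the same way, and declare those with $Y'=0$ to be null. Keep only the covariates, use the score $s(x,0)$, and draw the reference points from $P(\cdot\mid Y=0)$. The null law $Q(\cdot\mid Y=0)$ has density proportional to $w$ with respect to this reference law. The labels are random here, but the FDR is an average over labelings, so some fixed labeling does at least as badly.

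We analyze the two problems together. For $j\ge1$, let $N_j$ count the reference points with $(X,Y)=(j,0)$, and let $m_j$ count the test points with $X'=j$. Let $N_0$ count the reference points with $X=0$. In both problems, a test point in group $j\ge1$ has p-value at most
\begin{equation}
\label{eq:pgroup}
\frac{w(j)+\sum_{i=1}^jN_iw(i)}{N_0}.
\end{equation}

\textbf{Four events of probability $1-o(1)$.} In both problems, a reference point has $X\ne0$ with probability at most $2/\ell^2$. It contributes to $N_j$ with a probability $\nu$ that does not depend on $j\ge1$. We have $\nu\le2/\ell^2$ and $n\nu\le c/(1-2/\ell^2)$.

(i) \emph{$N_j=0$ for some $j\ge1$.} Since $c\le\ell$,
\[
\PP(N_j=0)=(1-\nu)^n\ge e^{-n\nu/(1-\nu)}\ge e^{-c-o(1)}.
\]
The expected number of such $j$ is thus at least $(1-o(1))J^\eta$, which tends to infinity. The events $\{N_j=0\}$ are negatively correlated, because $(1-2\nu)^n\le(1-\nu)^{2n}$. The variance of their number is therefore at most its mean, and Chebyshev's inequality applies.

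(ii) \emph{$\sum_{j\ge1}N_j\le\eta b$.} The mean of the sum is $Jn\nu\le2Jc\le L$. By Markov's inequality, the event fails with probability at most $1/(\eta L)$.

(iii) \emph{$N_0\ge(1-\eta)n$.} By Markov's inequality for $n-N_0$, this fails with probability at most $2/(\eta\ell^2)$.

(iv) \emph{$m_j\ge(1-\eta)mq_j$ for all $j\ge1$, where $q_j=Q(X=j)$.} We have $\int w\,dP\le1+2d/b\le1+\eta$, so
\begin{equation}
\label{eq:qj}
q_j\ge\frac{d\,b^{j-J-1}}{1+\eta}\ge\frac{b^{-J}}2\ge\frac{e^{-2L/\ell}}2 .
\end{equation}
Since $m\ge e^L$, Chebyshev's inequality bounds the failure probability by
\[
\sum_{j=1}^J\frac1{\eta^2mq_j}\le2J\ell\,e^{2L/\ell-L}=o(1).
\]

\textbf{BH makes a rejection.} Suppose that all four events hold, and take $j\ge1$ with $N_j=0$. By (ii),
\[
\sum_{i=1}^jN_iw(i)\le\eta b\cdot\frac{w(j)}{b}=\eta\,w(j).
\]
By \eqref{eq:pgroup} and (iii), every p-value in group $j$ is at most $\frac{1+\eta}{1-\eta}b^{j-J-1}$. By (iv), \eqref{eq:qj} and the choice of $d$,
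\[
\frac{\alpha m_j}m\ge\alpha d\,\frac{1-\eta}{1+\eta}\,b^{j-J-1}=\frac{1+\eta}{1-\eta}\,b^{j-J-1}.
\]
Thus at least $m_j\ge1$ p-values are at most $\alpha m_j/m$, and $R\ge1$.

\textbf{The false discovery rate.} Condition on $D_0$, the test covariates and the variables $\xi_j$. This determines the rejection set, and each test point is still null with probability at least $c/d$. Hence
\[
\FDR\ge\frac cd\,\PP(R\ge1)=(1-o(1))\min\{1,\ \alpha\ln L\}.\qedhere
\]
\end{proof}

\end{document}
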